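# Extended and Localized Chiral States in a Network of Disordered Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chiral Hamiltonian whose sublattices differ by one orbital has an exact zero mode, the chiral state. It has been suggested that on a disordered lattice this state is critical in every dimension. We examine a cubic network of $L^d$ junctions, $d\ge3$, joined by wires with independent complex Gaussian hopping. The width and length of the wires are sent to infinity at fixed $L$, with a fixed ratio $g$ that plays the role of a conductance. In this limit we obtain the law of the intensity profile and prove that it has two phases. For $g$ above a constant depending only on $d$, the state is extended: its mean inverse participation ratios are those of the chiral Gaussian unitary ensemble up to a correction of order $1/g$, which we compute. For small $g$ it is exponentially localized. Both estimates are uniform in $L$.

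## I. Introduction

A Hamiltonian that couples only two sublattices has at least as many zero modes as the difference of their sizes. Symmetry guarantees these chiral states but does not determine their shape. In the chiral Gaussian unitary ensemble (Ch-GUE), invariance makes a single chiral state uniform on a sphere. On a lattice no such argument is available.

Shukla [1] derives an approximate diffusion equation for the chiral state of the chiral Brownian ensemble and computes its local intensity and inverse participation ratios. These results are carried over to multi-parametric Gaussian ensembles, including bipartite lattices. Following earlier studies such as [2], the state is described as neither extended nor localized, in any dimension. We ask whether this can be decided exactly for a lattice member of that family. *How does the inverse participation ratio of its chiral state depend on the volume?*

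The sigma model of Gade and Wegner [3] suggests a metal for $d\ge3$, which vortices can destroy at strong disorder [4]. A three-dimensional chiral transition has also been studied numerically [5]. The exact and rigorous lattice results on zero-energy states that we know concern chains and strips [6,7]. Delocalization theorems for band matrices [8,9] treat the non-chiral bulk and let the conductance of a cell diverge with the volume. A recent preprint [10] reports absolutely continuous spectrum for the weakly disordered Anderson model, which is also non-chiral. The closest precedent for our statement is the transition in the $H^{2|2}$ model [11], a simplified sigma model.

We consider a cubic network of wires in $d\ge3$ with complex Gaussian hopping. We take the thick-wire limit first, keeping the conductance $g$ of each wire finite. We then show, with bounds independent of the size of the network, that the chiral state is extended for large $g$ and localized for small $g$.

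Section II defines the ensemble and states the results. Section III derives the joint density of the intensities and its limit. Section IV contains the main estimate, and section V applies it to the fluctuation measures. Section VI describes connections with other models, and section VII lists what remains open. Two derivations are placed in appendices.

## II. Chiral state of a network of wires

### A. The ensemble

Let $\Lambda=\{1,\dots,L\}^d$ with $d\ge3$ and $L\ge2$. Its points are called junctions. Let $E$ be the set of nearest-neighbour edges, each with an orientation $e=(e_-,e_+)$. Replace every edge by a wire, that is, a path of $2\ell$ bonds. Sites at even distance from the junctions are white, and the others are black.

A site $a$ carries $W_a=K\deg(a)$ orbitals. One arbitrary junction $o$ carries one more, not counted in $W_o$. The Hamiltonian is

$$H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},\tag{1}$$

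where the rows of $C$ are the $N=2K\ell|E|$ black orbitals and its columns are the $N+1$ white ones. Entries between orbitals on adjacent sites are independent standard complex Gaussians. All other entries vanish.

Almost surely $C$ has a unique unit null vector $Z$, up to a phase (appendix A). With $Z_x$ its part on the white site $x$, put

$$u_x=\log\frac{\|Z_x\|^2}{\|Z_o\|^2},\qquad I_q=\sum_l|Z_l|^{2q},\quad q=2,3,\dots,\tag{2}$$

where $l$ runs over orbitals. The thick-wire limit is

$$K,\ell\to\infty,\qquad K/2\ell\to g\in(0,\infty),\qquad L\ \text{fixed}.\tag{3}$$

We identify each wire with a unit interval and interpolate $u$ linearly. An overbar denotes the spatial average over all wires, and $\langle\cdot\rangle$ the ensemble average.

### B. The limiting profile

Write $(\nabla v)_e=v(e_+)-v(e_-)$. Let $\mathcal V\subset\mathbb R^E$ be the orthogonal complement of the gradients, and let $\mathcal Z=\mathcal V\cap\mathbb Z^E$ be the lattice of integer circulations. A self-avoiding path or cycle $\gamma$, of length $|\gamma|$, is regarded as a vector in $\{0,\pm1\}^E$.

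Take independent Brownian motions $B_e(t)$ of variance $gt$, and set $\eta_e=B_e(1)$. Let $n^*$ be the point of $\mathcal Z$ nearest to $\eta$, and decompose

$$\eta=\sqrt g\,\nabla\Phi+n^*+\xi,\qquad \Phi(o)=0,\quad \xi\in\mathcal V.\tag{4}$$

Then $\Phi$ is the Gaussian free field on $\Lambda$. Extend it along each wire by linear interpolation plus the standard bridge $\tilde B_e(t)=(B_e(t)-t\eta_e)/\sqrt g$. For a junction $x$ define

$$D(x)=\min_{\gamma:\,o\to x}\left(\tfrac12|\gamma|-\gamma\cdot\xi\right).\tag{5}$$

The choice of $n^*$ excludes cycles of negative cost, so $\zeta=\xi+\nabla D$ satisfies $|\zeta_e|\le\frac12$. At position $t$ on the wire $e$ put

$$D=(1-t)D(e_-)+tD(e_+)+\min\{t(\tfrac12-\zeta_e),\,(1-t)(\tfrac12+\zeta_e)\}.\tag{6}$$

The last term lies in $[0,\frac14]$. The fields $\Phi$ and $D$ are independent, because $D$ depends only on the projection of $\eta$ on $\mathcal V$. Finally, let

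$$U=\frac{\Phi}{\sqrt g}-\frac Dg,\qquad M_e=\frac{\int_e e^{U}}{\sum_{e'}\int_{e'}e^{U}},\qquad \mathcal I_q=\frac{\overline{e^{qU}}}{\big(\overline{e^{U}}\big)^q}.\tag{7}$$

### C. Results

**Theorem.** *Let $d\ge3$.*

*(i) In the limit (3), $u$ converges in law to $U$ in the uniform norm. Jointly with it, the weight of $Z$ on the wire $e$ converges to $M_e$, and $N^{q-1}I_q$ converges to $q!\,\mathcal I_q$.*

*(ii) There are $g_1,c>0$, depending only on $d$, such that for $g\ge g_1$ and all $L$, $o$ and points $x$ of the network,*

$$\big\langle e^{c|D(x)|}\big\rangle\le 1/c.\tag{8}$$

*For $g\ge qg_1$,*

$$\langle\mathcal I_q\rangle=1+\frac{q(q-1)}{2g}\,v_L+O(g^{-2}),\qquad v_L=\Big\langle\overline{(\Phi-\overline\Phi)^2}\Big\rangle .\tag{9}$$

*Here $1/7\le v_L\le1/c$, and the implied constant depends only on $d$ and $q$.*

*(iii) If $g<1/(8\log(2d-1))$, there is $c'=c'(d,g)>0$ such that for all $L$, $o$ and $e$,*

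$$\langle M_e\rangle\le\frac1{c'}\exp\big(-c'\operatorname{dist}(e,o)\big),\qquad \langle\mathcal I_2\rangle\ge c'L^d.\tag{10}$$

For the Ch-GUE, $N^{q-1}I_q\to q!$. Thus $\mathcal I_q$ measures the departure from a fully ergodic state. Note that the averages in (ii) and (iii) are those of the limiting variables.

## III. Joint density of the site intensities

### A. Two facts about flows

**(F1)** Consider integer flows with prescribed divergence and a cost that is a sum of convex functions of the edge flows. Give each directed edge the cost of sending one more unit along it. A flow is optimal if and only if no cycle has negative cost. The optimum with one further unit sent between two vertices is then obtained by adding a cheapest path. Both statements follow by splitting a difference of flows into paths and cycles that run in its direction on every edge [12].

**(F2)** Suppose the two directed costs of each edge have densities, are independent of those of other edges, and have positive sum. A direction may also be forbidden. The event that no cycle is negative, with prescribed distances to a root and a prescribed tree of shortest paths, is described by equalities on the tree and triangle inequalities off it. Ties have probability zero, and the map from distances to tree costs has unit Jacobian. The density of the distances on the event of no negative cycle is therefore a sum over rooted spanning trees. Each tree edge contributes a density, and each other edge a probability. Mordant [13] uses this change of variables for the assignment problem.

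### B. Finite wires

For a white site $x$, let $\mathcal F_x$ be the set of nonnegative integer functions $f$ on bonds whose sum at each site $a$ is $W_a+\delta_{ao}-\delta_{ax}$. It is nonempty, as one sees by modifying $f\equiv K$ alternately along a path.

For a black site $k$, put $p_{kx}=e^{u_x}/\sum_{x'\sim k}e^{u_{x'}}$ if $x\sim k$, and $p_{kx}=0$ otherwise. Appendix A shows that $(u_x)_{x\ne o}$ has density

$$P(u)=\sum_{f\in\mathcal F_o}\ \prod_kW_k!\prod_{k\sim x}\frac{p_{kx}^{f_{kx}}}{f_{kx}!}\ \det\Big(W_x\delta_{xx'}-\sum_kf_{kx}\,p_{kx'}\Big)_{x,x'\ne o}.\tag{11}$$

To take the limit we realize this density by a flow problem. Attach to each bond $j$ the arrival times $\Gamma_{j,1}<\Gamma_{j,2}<\cdots$ of an independent unit-rate Poisson process, with $\Gamma_{j,0}=0$. Let $\mathcal C(f)=\sum_j\sum_{i=1}^{f_j}\log\Gamma_{j,i}$. We claim that, jointly in $x$,

$$u_x\overset{\rm law}=\min_{\mathcal F_o}\mathcal C-\min_{\mathcal F_x}\mathcal C.\tag{12}$$

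Let $f$ be the almost surely unique minimizer in $\mathcal F_o$, viewed as a flow from black to white. On a bond $j=(k,x)$, the step $k\to x$ costs $\log\Gamma_{j,f_j+1}$ and the reverse step costs $-\log\Gamma_{j,f_j}$. Let $-\psi_a$ be the distance from $a$ to $o$. By (F1), $\psi_x$ is the right side of eq.(12).

With $\lambda_j=e^{\psi_x-\psi_k}$, the triangle inequalities read $\Gamma_{j,f_j}\le\lambda_j\le\Gamma_{j,f_j+1}$. This has probability $e^{-\lambda_j}\lambda_j^{f_j}/f_j!$. The density of an equality is the same expression multiplied by $\lambda_j$ for the step $k\to x$, and by $f_j$ for the step $x\to k$.

By (F2) and the matrix-tree theorem, the density of $(f,\psi)$ is the product of these Poisson weights times the Laplacian minor at $o$ for the rates $\lambda_j,f_j$. The black block of the Laplacian is diagonal, with entries $\Lambda_k=\sum_x\lambda_{kx}$. Its Schur complement is the matrix in eq.(11). Integration over $\psi_k$ gives $\int_0^\infty\Lambda_k^{W_k}e^{-\Lambda_k}d\Lambda_k=W_k!$. We recover eq.(11), which proves eq.(12).

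### C. The thick-wire limit

For $f\in\mathcal F_o$, the values along a wire alternate between $K+n_e$ and $K-n_e$, with $n\in\mathcal Z$. Raising $n_e$ from $n$ to $n+1$ on the first $2t\ell$ bonds of the wire costs

$$S_{e,n}(t)=\sum_{i\le t\ell}\big(\log\Gamma_{2i-1,K+n+1}-\log\Gamma_{2i,K-n}\big).$$

The summands are independent. They have mean $(2n+1)/K+O(K^{-2})$, variance $2/K+O(K^{-2})$ and fourth central moment $O(K^{-2})$. The summands of $S_{e,n+1}-S_{e,n}$ have variance $O(K^{-2})$. Donsker's theorem and Kolmogorov's inequality give, jointly in $e,n$ and uniformly in $t$,

$$gS_{e,n}(t)\Longrightarrow(n+\tfrac12)t-B_e(t).\tag{13}$$

Choose a coupling in which the convergence is almost sure.

At $t=1$ the limit is the marginal cost of $\frac12(n-\eta_e)^2$. At $n^*$, each of the finitely many cycles has strictly positive limiting cost. Hence $n^*$ is also optimal for the finite problem once $K$ is large, and the distances converge. At a junction we obtain

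$$gu_x\to-\min_{\gamma:\,o\to x}\big(\tfrac12|\gamma|+\gamma\cdot(n^*-\eta)\big)=gU(x).$$

An interior point of a wire is reached through one of its ends. The limit of $gu$ there is the larger of

$$gU(e_-)+B_e(t)-t(n_e^*+\tfrac12)\quad\text{and}\quad gU(e_+)+B_e(t)-\eta_e+(1-t)(n_e^*-\tfrac12).$$

Since $g\nabla U=\eta-n^*-\zeta$, this agrees with eqs.(6) and (7).

By unitary invariance on each site, the directions $Z_x/\|Z_x\|$ are uniform and independent of $u$. For a uniform unit vector $z\in\mathbb C^W$, one has $W^{q-1}\sum_l|z_l|^{2q}\to q!$ in $L^1$. The finitely many junctions carry vanishing weight. The remaining sums over sites are Riemann sums, and part (i) follows.

## IV. Moments of the field $D$

Let $J^x$ be the unit current from $o$ to $x$ when every edge has unit resistance. Expansion in the cosine eigenfunctions of the box gives

$$\|J^x\|^2\le2^dL^{2-d}\sum_{k\in\{0,\dots,L-1\}^d\setminus\{0\}}|k|^{-2}\le R,\tag{14}$$

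with $R=R(d)\ge1$ independent of $L,o,x$. Fix $b=64R$.

### A. An auxiliary circulation

Let $\varphi_\tau$ denote the centred Gaussian density of variance $\tau$ per coordinate, and put $\Theta_\tau(y)=\sum_{n\in\mathcal Z}\varphi_\tau(y+n)$ for $y\in\mathcal V$. Let $\mathcal P\subset\mathcal V$ be the Voronoi cell of $\mathcal Z$ at the origin. The density of $\xi$ is $1_{\mathcal P}\Theta_g$.

Since $\Theta_g=\varphi_b*\Theta_{g-b}$ for $g>b$, we can introduce $y\in\mathcal V$ such that $(\xi,y)$ has density

$$1_{\mathcal P}(\xi)\,\varphi_b(\xi-y)\,\Theta_{g-b}(y).\tag{15}$$

The density of $y$ is $Q\,\Theta_{g-b}$, where $Q=\varphi_b*1_{\mathcal P}$. Appendix B shows that for $g\ge g_1(d)$,

$$\operatorname{Hess}\log\Theta_{g-b}\le\frac1{24b}\quad\text{on }\mathcal V,\ \text{for every }L.\tag{16}$$

We first bound the fluctuations of $D$ at fixed $y$, uniformly in $y$. The conditional average is written $\langle\cdot\rangle_y$.

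### B. The conditional density

Let $\Phi'$ be an independent free field on $\Lambda$ with $\Phi'(o)=0$. Put $\phi=D+\sqrt b\,\Phi'$ and $\tilde\eta=\xi-\sqrt b\,\nabla\Phi'$. Then $\phi$ is the distance from $o$ for the path costs $\frac12|\gamma|-\gamma\cdot\tilde\eta$.

Given $y$, the vector $\tilde\eta$ has independent $\mathcal N(y_e,b)$ entries, conditioned on its projection on $\mathcal V$ lying in $\mathcal P$. By (F1) this is the event that no cycle is negative. Its probability is $Q(y)$.

Extend $y$ antisymmetrically to directed edges, and define

$$t_{aa'}=\phi_a-\phi_{a'}-y_{aa'},\qquad \kappa(t)=\int_{-1/2}^{1/2}\varphi_b(t+\alpha)\,d\alpha,\qquad w(t)=\frac{\varphi_b(t-\frac12)}{\kappa(t)}.$$

In (F2), an edge off the tree contributes $\kappa(t_{aa'})$. An edge from a child $a$ to its parent $a'$ contributes $\kappa(t_{aa'})w(t_{aa'})$. So $\phi$ has conditional density

$$Q(y)^{-1}\,\mathcal T_o\prod_{e}\kappa(t_e).\tag{17}$$

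Here $\mathcal T_x$ is the sum, over spanning trees directed towards $x$, of the products of the rates $w(t_{aa'})$.

We need some bounds on $w$. From its definition,

$$\frac1{w(t)}=\int_0^1\exp\Big(-\frac{\alpha t}b+\frac{\alpha(1-\alpha)}{2b}\Big)d\alpha .$$

It follows that

$$0<w'\le w/b\ \ \text{on }\mathbb R,\qquad w\ge\tfrac12\ \text{ and }\ w'\ge\tfrac1{3b}\ \ \text{on }[0,\infty).\tag{18}$$

For the last bound, put $j_k=\int_0^1\alpha^ke^{-\alpha t/b}d\alpha$. Then $bw'\ge e^{-1/4}j_1/j_0^2$, and $j_1\ge j_0^2/2$ because $e^{-\alpha t/b}\le1$. The integral formula also shows that $w$ decays exponentially at $-\infty$, and that $w$ and $1/w$ grow at most exponentially.

Let $F(t)=\int_{-\infty}^tw$. This function is increasing, convex and unbounded. Since $-(\log\kappa)'(t)=w(t)-w(-t)$, the density (17) is a constant, independent of $y$, times $Q^{-1}\mathcal T_o\,e^{-V}$, where

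$$V=\sum_as_a,\qquad s_a=\sum_{a'\sim a}F(t_{aa'}).\tag{19}$$

### C. Convex coordinates

The derivative of $s_a$ in the direction $v$ of $\phi$ is $(\mathcal Lv)_a=\sum_{a'}w(t_{aa'})(v_a-v_{a'})$. By the matrix-tree theorem, $\mathcal T_o$ is the Jacobian of $\phi\mapsto s=(s_a)_{a\ne o}$. In these coordinates the measure is therefore proportional to $e^{-V}ds$.

*The map is injective.* Suppose $\phi-\tilde\phi$ has a positive maximum. Both fields vanish at $o$, so some maximizing vertex $a$ has a neighbour that is not maximizing. Then $s_a(\phi)>s_a(\tilde\phi)$.

*Its image is open and convex.* Openness follows from $\mathcal T_o>0$. Suppose that $\{\phi:s(\phi)\le s\}$ is nonempty. This set is closed, and it is bounded above because $F$ is unbounded. Hence $\sum_a\phi_a$ attains a maximum on it. At the maximum $s(\phi)=s$, since raising $\phi_a$ increases no coordinate other than $s_a$. The image thus equals $\{s:\ s\ge s(\phi)\text{ for some }\phi\}$, which is convex because each $s_a(\phi)$ is convex.

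Put $r_a=\mathcal T_a/\mathcal T_o$. The Markov chain tree theorem says that

$$\sum_ar_a(\mathcal Lv)_a=0\quad\text{for all }v.\tag{20}$$

Let $G$ be the inverse of $\mathcal L$ with a Dirichlet condition at $o$, and write $G_x=G(\cdot,x)$. Then $\partial\phi/\partial s_x=G_x$, and $0\le G_x\le G(x,x)$ by the maximum principle. Eq.(20) gives $\partial s_o/\partial s_x=-r_x$.

Along any straight line in the variables $(s,y)$,

$$\ddot s_a=(\mathcal L\ddot\phi)_a+\sum_{a'}w'(t_{aa'})\,\dot t_{aa'}^2,$$

and the left side vanishes for $a\ne o$. Multiply by $r_a$, sum, and use eq.(20). We obtain

$$\frac{\partial V}{\partial s_x}=1-r_x,\qquad \ddot V=\sum_{a}\sum_{a'\sim a}r_a\,w'(t_{aa'})\,\dot t_{aa'}^2 .\tag{21}$$

Thus $V$ is jointly convex, and its Hessian in $s$ is positive definite.

We will use the Brascamp–Lieb inequality [14,15]. For a probability measure proportional to $e^{-V}$ on an open convex set, with $V''>0$, it states that $\operatorname{Var}\Psi\le\langle\nabla\Psi\cdot(V'')^{-1}\nabla\Psi\rangle$.

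Integration by parts gives

$$\langle(1-r_x)\Psi\rangle_y=\langle\partial\Psi/\partial s_x\rangle_y.\tag{22}$$

There is no boundary term. In the variables $\phi$ such a term is the integral of a divergence over all of $\mathbb R^{\Lambda\setminus o}$. The factor $e^{-V}$ has Gaussian decay there, while every other factor used below grows at most exponentially. For the same reason, $\int e^{-V}ds$ may be differentiated in $y$ at fixed $s$.

### D. A closed inequality

For an edge put $r_e=\min(r_{e_-},r_{e_+})$, and let $\mathcal R_x=\sum_e(J^x_e)^2/r_e$. Define

$$\mathcal E(v)=\tfrac12\sum_{a,a'}r_aw(t_{aa'})(v_a-v_{a'})^2,\qquad \mathcal H(v)=\sum_{a,a'}r_aw'(t_{aa'})(v_a-v_{a'})^2 .$$

Every edge has a direction with $t_{aa'}\ge0$. If $v_o=0$, then $v_x=J^x\cdot\nabla v$. Eq.(18) and Cauchy–Schwarz therefore give

$$v_x^2\le4\mathcal R_x\,\mathcal E(v),\qquad v_x^2\le3b\,\mathcal R_x\,\mathcal H(v),\qquad \mathcal H(v)\le\tfrac2b\,\mathcal E(v).\tag{23}$$

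Eq.(20), applied to $v^2$, shows that $\mathcal E(v)=\sum_ar_av_a(\mathcal Lv)_a$. In particular $\mathcal E(G_x)=r_xG(x,x)$. With eqs.(21) and (23) this yields

$$G(x,x)\le4r_x\mathcal R_x,\qquad -\frac{\partial r_x}{\partial s_x}=\mathcal H(G_x)\le\frac2b\,r_xG(x,x).\tag{24}$$

Fix a junction $z$ and a real $\mu$ with $|\mu|\le1/(32R)$. Taking $\Psi=e^{\mu\phi_z}/r_x$ in eq.(22), we find for $x\ne o$

$$\langle e^{\mu\phi_z}/r_x\rangle_y-\langle e^{\mu\phi_z}\rangle_y\le4\big(|\mu|+\tfrac2b\big)\langle e^{\mu\phi_z}\mathcal R_x\rangle_y\le\tfrac12\max_a\langle e^{\mu\phi_z}/r_a\rangle_y .$$

The last step uses $1/r_e\le1/r_{e_-}+1/r_{e_+}$ and eq.(14). For $x=o$ the left side is zero. The maximum is finite, so it can be absorbed on the left:

$$\langle e^{\mu\phi_z}/r_a\rangle_y\le2\langle e^{\mu\phi_z}\rangle_y,\qquad \langle e^{\mu\phi_z}/r_e\rangle_y\le4\langle e^{\mu\phi_z}\rangle_y .\tag{25}$$

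These bounds hold for every $y$, every $L$ and every choice of the root.

### E. Fluctuations at fixed $y$

By eqs.(21) and (23), the Brascamp–Lieb form of $\phi_z$ is at most $3b\mathcal R_z$. Eq.(25) then gives

$$\operatorname{Var}_y\phi_z\le12bR,\qquad \operatorname{Var}_ye^{\mu\phi_z/2}\le3bR\mu^2\langle e^{\mu\phi_z}\rangle_y .\tag{26}$$

Write $h(\mu)=\log\langle e^{\mu\phi_z}\rangle_y$ and $m(y)=\langle\phi_z\rangle_y=\langle D(z)\rangle_y$. Since $3bR\mu^2<\frac12$, the second bound implies $h(\mu)\le2h(\mu/2)+6bR\mu^2$. Iterating, as in the Aida–Stroock argument [16], we get

$$h(\mu)\le\mu\,m(y)+12bR\mu^2.\tag{27}$$

### F. The average over $y$

Three properties are needed.

*The law of $y$ is uniformly log-concave.* Differentiate along a unit vector $\dot y\in\mathcal V$ at fixed $s$. Brascamp–Lieb gives

$$-(\log Q)''=\langle V_{yy}\rangle_y-\operatorname{Var}_yV_y\ge\langle V_{yy}-V_{ys}V_{ss}^{-1}V_{sy}\rangle_y .$$

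The Schur complement is the minimum over $\dot\phi$ of the form in eq.(21). It is at least $\frac1{3b}\min_v\sum_er_e(\dot y+\nabla v)_e^2$. Since $\dot y\cdot(\dot y+\nabla v)=1$, Cauchy–Schwarz, Jensen's inequality and eq.(25) give

$$-(\log Q)''\ge\frac1{3b}\Big\langle\sum_e\dot y_e^2/r_e\Big\rangle_y^{-1}\ge\frac1{12b}.$$

Together with eq.(16), the negative logarithm of the density of $y$ has Hessian at least $1/(24b)$.

*The function $m$ is Lipschitz.* By eq.(15), $\nabla m=\operatorname{Cov}_y(\phi_z,\xi)/b$. Given $y$, the vector $\xi$ is a Gaussian restricted to a convex set, so its covariance is at most $b$. Eq.(26) yields $\|\nabla m\|^2\le12R$.

For a density $e^{-V}$ with $V''\ge\rho>0$ and an $A$-Lipschitz function $m$, one has $\log\langle e^{\mu(m-\langle m\rangle)}\rangle\le\mu^2A^2/(2\rho)$ [15]. Here this reads

$$\log\langle e^{\mu m}\rangle\le\mu\langle D(z)\rangle+144bR\mu^2.\tag{28}$$

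*The mean is bounded.* Let $D^z$ be defined by eq.(5) with root $z$. Reversing paths and using the symmetry $\xi\to-\xi$ gives $\langle D^z(o)\rangle=\langle D(z)\rangle$. The field $\phi$ built with root $z$, shifted to vanish at $o$, has the density (17) with $\mathcal T_z$ in place of $\mathcal T_o$. Therefore, by eqs.(22) and (24),

$$\langle D(z)+D^z(o)\rangle_y=\langle(1-r_z)\phi_z\rangle_y=\langle G(z,z)\rangle_y\le4\langle r_z\mathcal R_z\rangle_y .$$

Now use $2\mathcal T_o\mathcal T_z\le\mathcal T_o^2+\mathcal T_z^2$ and eq.(25) with $\mu=0$ for both roots. This gives $\langle r_z/r_a\rangle_y\le2$, and hence $0\le\langle D(z)\rangle\le8R$.

Jensen's inequality in $\Phi'$, with eqs.(27) and (28), now gives

$$\log\langle e^{\mu D(z)}\rangle\le8R|\mu|+156\,bR\mu^2\le10\qquad\text{for }|\mu|\le\frac1{32R}.$$

Eq.(6) extends the bound to the interior of the wires. This proves eq.(8).

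## V. Eigenfunction fluctuation measures

### A. Inverse participation ratios at large $g$

Put $X=U-\overline U$ and $A_q=\overline{e^{qX}}-1\ge0$. Then $\mathcal I_q=(1+A_q)(1+A_1)^{-q}$, so

$$|\mathcal I_q-1-A_q+qA_1|\le q^2A_1^2+qA_1A_q .$$

The field $\Phi$ is centred, Gaussian, independent of $D$, and has variance at most $R+1$. Enlarge $g_1$ so that $g_1\ge8/c$. For $g\ge qg_1$, eq.(8) gives

$$\langle\overline{X^2}\rangle=\frac{v_L}g+O(g^{-2}),\qquad \langle\overline{X^3}\rangle=O(g^{-2}),\qquad \big\langle\overline{X^4e^{2q|X|}}\big\rangle=O(g^{-2}).$$

Since $\overline X=0$, Taylor's formula yields $\langle A_q\rangle=q^2v_L/(2g)+O(g^{-2})$ and $\langle A_q^2\rangle=O(g^{-2})$. The same holds for $A_1$, and eq.(9) follows.

The number $v_L$ is half the average of $\operatorname{Var}(\Phi(x)-\Phi(x'))$ over pairs of points. It is at most $R+1$. The bridges on distinct wires contribute at least $\frac16(1-1/|E|)\ge\frac17$. This completes part (ii).

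### B. Local intensity

By section III.C, the intensity $N|Z_l|^2$ on a uniformly chosen orbital has the limiting density

$$P_{\rm int}(t)=\big\langle\varrho^{-1}e^{-t/\varrho}\big\rangle,\qquad \varrho=e^{U(x)}\big/\,\overline{e^U},$$

where $x$ is uniform on the network. Here $\langle\varrho\rangle=1$. For $g\ge2g_1$, eq.(9) gives $\operatorname{Var}\varrho=v_L/g+O(g^{-2})$. At large $g$ the distribution is thus close to the Porter–Thomas law $e^{-t}$, uniformly in $L$. The correction to its second moment does not disappear as $L\to\infty$.

### C. Localization at small $g$

By (F1), for a junction $x$,

$$gU(x)=\tfrac12\|n^*-\eta\|^2-\tfrac12\|n-\eta\|^2,$$

where $n$ is the integer unit flow from $o$ to $x$ nearest to $\eta$. This flow contains a self-avoiding path $\gamma$ from $o$ to $x$ with $\gamma\cdot n\ge|\gamma|$. Comparing $n^*$ with the circulation $n-\gamma$ gives $gU(x)\le\gamma\cdot\eta-\frac12|\gamma|$. Summing over paths,

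$$\langle e^{U(x)/2}\rangle\le\sum_{\gamma:\,o\to x}e^{-|\gamma|/8g}\le2\sum_{k\ge|x-o|_1}\big((2d-1)e^{-1/8g}\big)^k.\tag{29}$$

Under the hypothesis of (iii), this decays exponentially.

We must also bound the normalization from below. Fix an edge $e_0$ at $o$. If $n^*_{e_0}\ne0$, then $n^*$ contains a cycle $\gamma$ through $e_0$ with $\gamma\cdot n^*\ge|\gamma|+|n^*_{e_0}|-1$. Comparison with $n^*-\gamma$ gives $|n^*_{e_0}|-1\le\gamma\cdot\eta-\frac12|\gamma|$. The same summation bounds $\langle\exp(|n^*_{e_0}|/2g)\rangle$ uniformly in $L$.

From eq.(6) and $g\nabla U=\eta-n^*-\zeta$,

$$\log M_e\le\max_\pm U(e_\pm)+\frac{|n^*_{e_0}|+|\eta_{e_0}|+1}g+\frac{\sup|\tilde B_e|+\sup|\tilde B_{e_0}|}{\sqrt g}.$$

Use $M_e\le M_e^{1/8}$ and Hölder's inequality, with exponent 4 for the term in $U$, exponent 4 for the term in $n^*$, and exponent 2 for the rest. With eq.(29), this proves the first bound in eq.(10).

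Consequently a bounded number of wires carries at least half of the mean weight. Since $\mathcal I_2\ge|E|\sum_eM_e^2$, the second bound follows by Cauchy–Schwarz. The theorem is proved.

## VI. Connections

### A. Chiral Brownian and multi-parametric ensembles

The ensemble (1) belongs to the multi-parametric Gaussian family discussed in [1], with zero means and variances $0$ or $1$. In the thick-wire limit its chiral state is not critical at either large or small $g$. Criticality is therefore not a consequence of chiral symmetry.

As $g\to\infty$, eq.(9) recovers the uniform state of the Ch-GUE, the equilibrium of the complex chiral Brownian ensemble. That equilibrium has $I_q\sim q!N^{1-q}$ by unitary invariance. This differs from the size-independent moments found in [1], whose derivation uses a decoupling approximation.

### B. Sigma models

The density (17), a local weight times a sum over trees, resembles that of the $H^{2|2}$ model. Combining a Ward identity with a resistance bound is an idea of [11], where an induction on scales is used. Here the inequality closes in one step. The coordinates (19) are analogous to the random potential of [17].

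The nonzero Fourier modes of $\Theta$ are closed integer two-forms, which we interpret as the vortices of [4]. Appendix B adapts the treatment of vortices in the Villain model [18].

### C. Optimal dimers and flows

Motrunich, Damle and Huse [19] related bipartite hopping at strong disorder to optimal dimer coverings. Eq.(12) is a relation of this kind that holds in law for complex Gaussian hopping. The limiting problem of finding $n^*$ is the ground-state problem of a strongly screened gauge glass [20], here with a Gaussian field.

## VII. Conclusion

For a cubic network of thick wires with complex Gaussian hopping in $d\ge3$, the chiral state is extended at large conductance and exponentially localized at small conductance. In the extended phase its logarithmic profile is a free field of amplitude $g^{-1/2}$ plus an independent correction of order $1/g$, uniformly in the volume.

We have not shown that a single critical value of $g$ separates the two regimes. The limit (3) is taken before the volume grows, so a fixed number of orbitals per site is not covered. Real hopping is also excluded, because appendix A relies on the Jacobian being a squared determinant.

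## Appendix A: Derivation of eq.(11)

The method is the usual one for zeros of Gaussian systems [21]. Label the extra orbital $0$, and let $A$ be $C$ without that column. Since every $\mathcal F_x$ is nonempty, every maximal minor of $C$ is a nonzero polynomial in the entries. Almost surely, therefore, the null vector is unique up to scale and has no zero component. Scale it to $z$ with $z_0=1$.

For a row $i$, let $\sigma_i^2=\sum_{l\sim i}|z_l|^2$. The Kac–Rice formula gives $z$ the density

$$\prod_i(\pi\sigma_i^2)^{-1}\,\big\langle|\det A|^2\,\big|\,Cz=0\big\rangle .$$

Put $Y_{il}=C_{il}z_l/\sigma_i$ for $l\ne0$, and $p_{il}=1_{l\sim i}|z_l|^2/\sigma_i^2$. Under the conditioning, the rows of $Y$ are independent, with $\langle Y_{il}Y^*_{im}\rangle=p_{il}(\delta_{lm}-p_{im})$. Integrate out the phases of $z$ and expand one of the two determinants. The density of $(\log|z_l|^2)_{l\ne0}$ is then

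$$\langle|\det Y|^2\rangle=\sum_{\pi}\prod_ip_{i\pi(i)}\ \det\big(\delta_{lm}-p_{\pi^{-1}(l),m}\big)_{l,m\ne0},\tag{A1}$$

where $\pi$ runs over bijections from rows to columns other than $0$.

For $l$ on the site $x$, write $|z_l|^2=\theta_l\|z_x\|^2$. Then $p_{il}=p_{kx}\theta_l$ when $i$ lies on the site $k$. Let $k(l)$ be the site of the row $\pi^{-1}(l)$. By the identity $\det(1-PQ)=\det(1-QP)$, the determinant in eq.(A1) equals that of the site matrix

$$\delta_{xx'}-\sum_{l\in x,\ l\ne0}\theta_l\,p_{k(l)x'}.$$

Its row sums vanish, except in row $o$, where the sum is $\theta_0$. Its determinant is thus $\theta_0$ times its minor at $o$.

The measure transforms as

$$\prod_l\theta_l\prod_{l\ne0}d\log|z_l|^2=\prod_{x\ne o}du_x\prod_xd\theta^{(x)} .$$

Here $d\theta^{(x)}$ is Lebesgue measure on a simplex. Its mass is $1/(W_x-1)!$ for $x\ne o$ and $1/W_o!$ for $x=o$. Row $x$ of the minor is affine in $\theta^{(x)}$ and involves no other simplex, so integration replaces $\theta_l$ by $1/W_x$.

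Finally, let $f_{kx}$ count the rows on $k$ that $\pi$ sends to $x$. Each $f\in\mathcal F_o$ arises from $\prod_kW_k!\prod_xW_x!/\prod f_{kx}!$ bijections. Collecting the factors gives eq.(11).

## Appendix B: Derivation of eq.(16)

In this appendix $c_1,c_2,\dots$ depend only on $d$. Put $\tau=g-b$.

**Reduction to polymers.** Let $\operatorname{curl}$ map edge functions to plaquette functions. Its squared norm is at most $8d$, and it is injective on $\mathcal V$. With $\sigma=\tau/(16d)$, split the covariance on $\mathcal V$ as

$$\tau=\sigma\operatorname{curl}^*\!\operatorname{curl}+\Sigma,\qquad \tau/2\le\Sigma\le\tau .$$

Then $\Theta_\tau$ is the convolution of a Gaussian of covariance $\Sigma$ with the periodization $\vartheta$ of the other Gaussian.

Plaquette boundaries generate $\mathcal Z$, and closed two-forms on the box are exact. So $\operatorname{curl}$ identifies the dual lattice of $\mathcal Z$ with the closed integer two-forms $\omega$. Poisson summation gives

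$$\vartheta(y)\propto\sum_\omega z_\omega,\qquad z_\omega=\exp\big(-2\pi^2\sigma\|\omega\|_2^2+2\pi i\,m_\omega\cdot y\big).\tag{B1}$$

Any real $m_\omega$ with $\operatorname{curl}m_\omega=\omega$ may be used, since $y$ is orthogonal to gradients.

Call two plaquettes adjacent if their $\ell^\infty$ distance is at most one. The faces of a three-dimensional cube are mutually adjacent, so each connected component of a closed form is closed. Hence eq.(B1) is the partition function of a gas of polymers. These are the nonzero closed integer forms with connected support, and two of them are incompatible if their supports are adjacent.

**Local primitives.** Write $|\omega|=\|\omega\|_1\le\|\omega\|_2^2$. We claim that a polymer has a primitive with $\|m_\omega\|_\infty\le|\omega|$, supported within distance $c_1|\omega|$ of the polymer.

Let $\prod_i[a_i,b_i]$ be the smallest box containing its plaquettes, so that $b_i-a_i\le2|\omega|$. The axial-gauge primitive

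$$m_j(x)=\sum_{i<j}\sum_{t<x_i}\omega_{ij}(1,\dots,1,t,x_{i+1},\dots,x_d)$$

is bounded by $|\omega|$. If the polymer touches two opposite faces of $\Lambda$, this proves the claim. Otherwise reflect coordinates so that every $a_i\ge2$.

Only the terms with $i=1$ then survive. So $m$ is supported in $[a_1,L]\times B'$, where $B'=\prod_{i\ge2}[a_i,b_i]$. If $b_1=L$ we are done. If not, then for $x_1>b_1$ the form $m$ is independent of $x_1$ and closed on the cross-section. It equals $\nabla\chi$ there, with $\chi(1,\dots,1)=0$ and $|\chi|\le|\omega|$.

Because $d-1\ge2$, every point of the cross-section outside $B'$ can be joined to this corner without meeting $B'$. Thus $\chi$ vanishes outside $B'$. The primitive $m-\nabla(\chi1_{x_1>b_1})$ has the required properties.

**Cluster expansion.** We use the following theorem [22]. Suppose $|z_\omega|\le\bar z_\omega$, that $\sum_\omega\bar z_\omega e^{|\omega|}<\infty$, and that for every polymer $\omega$,

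$$\sum_{\omega'\text{ incompatible with }\omega}\bar z_{\omega'}e^{|\omega'|}\le|\omega|.$$

Then the logarithm of the partition function is $\sum_X\varphi^T(X)\prod_iz_{\omega_i}$. The sum runs over sequences $X=(\omega_1,\dots,\omega_k)$ with connected incompatibility graph. The coefficients do not depend on $z$, and

$$\sum_{X:\ \omega_1=\omega}|\varphi^T(X)|\prod_i\bar z_{\omega_i}\le\bar z_\omega e^{|\omega|}.\tag{B2}$$

At most $c_2^n$ polymers with $|\omega|=n$ contain a given plaquette. For large $\sigma$ the hypotheses therefore hold with $\bar z_\omega=e^{-\pi^2\sigma|\omega|}$. Moreover, the sum of eq.(B2) over polymers containing a given plaquette is at most one.

Consider a cluster of total size $n=\sum_i|\omega_i|$. Then $\prod_i|z_{\omega_i}|\le e^{-\pi^2\sigma n}\prod_i\bar z_{\omega_i}$. For any plaquette $P$ of $\omega_1$ and any $v\in\mathcal V$, the local primitives give

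$$\Big(\sum_im_{\omega_i}\cdot v\Big)^2\le c_3\,n^{d+2}\sum_{e:\ \operatorname{dist}(e,P)\le c_3n}v_e^2 .$$

Differentiate the expansion twice, and sum over clusters, over $P$ and over $n$. For large $\sigma$ we obtain

$$\|\operatorname{Hess}\log\vartheta\|\le c_4\sum_{n\ge1}n^{2d+2}e^{-\pi^2\sigma n}\le c_5e^{-\sigma}=:\delta .$$

**The remaining convolution.** We have

$$\operatorname{Hess}\log\Theta_\tau(y)=-\Sigma^{-1}+\Sigma^{-1}\operatorname{Cov}(y')\,\Sigma^{-1},$$

where $y'$ has density proportional to $\vartheta(y')\exp\big(-\frac12(y-y')\cdot\Sigma^{-1}(y-y')\big)$. If $\delta\tau<1$, Brascamp–Lieb gives $\operatorname{Cov}(y')\le(\Sigma^{-1}-\delta)^{-1}$. The Hessian is then at most $\delta/(1-\delta\tau)$. This bound is independent of $L$ and $y$, and it tends to zero as $\tau\to\infty$. Eq.(16) follows.
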